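# Realizing Annotations on Acyclic Architectures Is NP-Complete under TSO and Polynomial under PSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-centric dynamic partial-order reduction of Chalupa et al. rests on one algorithmic fact. Under sequential consistency, if the communication graph is acyclic, one can decide in polynomial time whether a prescribed reads-from map, called an *annotation*, is realized by some execution. We determine how far this extends to store buffers, for programs of reads, writes and fences.

1. Under partial store order (PSO), and under total store order (TSO) with buffers of capacity one, realization remains polynomial on all acyclic architectures.
2. Under TSO with capacity two or more, it is NP-complete already on pipelines. On a subgraph-closed class of architectures, it is polynomial if the connected components other than stars have bounded size, and NP-hard otherwise.
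3. In the same TSO models, consider stars with one subdivided edge. With $k\ge7$ processes and $n$ instructions, realization has no $O(n^{k-3-\varepsilon})$ algorithm under the Strong Exponential Time Hypothesis. With $k$ unbounded, exploration in polynomial time per observation function is impossible unless P = NP.

Thus, on trees, TSO is hard although both a stronger and a weaker model are tractable.

## 1 Introduction

*Data-centric DPOR.* A stateless model checker partitions the executions of a program into classes and visits a representative of each. Chalupa, Chatterjee, Pavlogiannis, Sinha and Vaidya [5] proposed to classify executions by their *observation function*, which maps each read to the write it observes. Their algorithm, DC-DPOR, repeatedly chooses an intended observation function, or annotation, and tries to realize it.

*The role of the architecture.* Under sequential consistency (SC), realization is NP-complete [5, 8]. It takes cubic time when the graph that joins processes with a common variable is acyclic [5]. DC-DPOR therefore spends polynomial time per observation function on pipelines, stars and other trees, whatever the number of processes.

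*Store buffers.* Chalupa et al. propose extending their approach to other memory models. Bui et al. [3] did so for TSO and PSO. For $n$ events and $k$ processes, they realize annotations in time $O(k n^{k+1})$ under TSO and $n^{O(k^2)}$ under PSO. We ask whether acyclicity removes $k$ from these exponents, as it does under SC. It does for PSO, which has the larger general bound. For TSO it does not, unless P = NP.

### 1.1 A Minimal Motivating Example

Consider the following pipeline.

| Process | Instructions |
|---|---|
| $p_1$ | $w(x');\ \mathsf{fence};\ r(x)$ |
| $p_2$ | $w(x);\ w(y);\ r(y');\ r(x')$ |
| $p_3$ | $r(y);\ w(y')$ |

Require $r(x)$ and $r(x')$ to observe initial values, and the other two reads to observe the displayed writes. The edge $p_1p_2$ forces $r(x')$ to occur before $w(x)$ reaches memory. The edge $p_2p_3$ forces $w(y)$ to reach memory before $r(y')$.

TSO can meet either requirement. It cannot meet both, because it keeps the two writes in order and the two reads in order. PSO meets both by delaying $w(x)$ alone. Under SC, or with a buffer of capacity one, the first requirement already fails on its own. Among these models, only TSO with room for two writes makes the edges constrain each other.

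### 1.2 Our Contributions

Write $\mathrm{TSO}_b$ for TSO with buffer capacity $b\in\{1,2,\dots,\infty\}$. A *broom* is a star with one edge subdivided.

**Tractable cases.** Realization is polynomial on acyclic architectures under PSO and $\mathrm{TSO}_1$ (Theorem 3.3). It is polynomial on stars under every $\mathrm{TSO}_b$ (Theorem 3.4).

**The limit for TSO.** For $b\ge2$ we prove the dichotomy stated in the abstract (Theorem 4.5). Under the Strong Exponential Time Hypothesis (SETH), every connected architecture on $k\ge 7$ processes other than the star has exponent at least $(k-2)/4$. The broom has exponent at least $k-3$ (Theorem 4.6). For unbounded buffers, this is within four of the known upper bound for arbitrary architectures.

**Exploration.** In the tractable cases, all observation functions can be listed in amortized polynomial time each (Theorem 5.1). Under $\mathrm{TSO}_b$ with $b\ge2$, exploring a broom is NP-hard even when the program has only polynomially many observation functions (Theorem 5.2).

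## 2 Preliminaries

### 2.1 Concurrent Computation Model

**Instances.** An *instance* consists of $k$ processes and an annotation $A$. Each process is a sequence of reads, writes and fences, listed in *program order*. The total length is $n$. Reads and writes are called *events*. Every variable also has an initial write, which belongs to no process. The annotation maps each read $r$ to a write $A(r)$ on the same variable.

**Architectures.** The *architecture* is the graph on the processes in which two are adjacent if they access a common variable. A *pipeline* is a path. A *block* is a maximal biconnected subgraph or a bridge.

**Memory models.** Let $e$ precede $e'$ in program order. The pair $(e,e')$ is *preserved*

- under PSO, if $e$ is a read, or a fence lies between them, or both are writes to the same variable;
- under $\mathrm{TSO}_b$, if it is preserved under PSO, or both are writes, or at least $b$ writes lie strictly between them;
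- under SC, always.

A *memory order* is a total order $<$ on the events that starts with the initial writes and contains all preserved pairs. The *candidates* of a read $r$ are the writes to its variable that precede $r$ in $<$ or in program order. The read *observes* its $<$-last candidate. The instance is *realizable* if, in some memory order, every read $r$ observes $A(r)$.

### 2.2 Realizing Orders

A read $r$ is *local* if $A(r)$ belongs to its process, and *external* otherwise. For a local read we assume that $A(r)$ is the last write to its variable before $r$ in program order. An instance that violates this is not realizable.

Take the preserved pairs, and add each pair $(w,r)$ in which a write $w$ precedes an external read $r$ of the same variable in program order. Let $\sqsubset$ be the transitive closure.

**Lemma 2.1.** *A total order $<$ realizes the instance if and only if the following hold.*

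- **(R1)** *It starts with the initial writes and contains $\sqsubset$.*
- **(R2)** *$A(r)<r$ for every external read $r$.*
- **(R3)** *No read $r$ and write $w$ on the same variable satisfy $A(r)<w<r$.*

*Proof.* Suppose each $A(r)$ is the last candidate of $r$. Then (R2) and (R3) are immediate. If $r$ is external and a write $w$ to its variable precedes it in program order, then $w<A(r)<r$. This gives (R1).

Conversely, the conditions make $A(r)$ a candidate. Let $w$ be another candidate. If $w<r$, then $w<A(r)$ by (R3). Otherwise $w$ precedes $r$ in program order, and $r$ is local by (R1). Hence $w\sqsubset A(r)$. ∎

Call a set $Y$ of variables *solvable* if its events have a total order satisfying (R1)–(R3), with $\sqsubset$ restricted to these events.

**Lemma 2.2.** *Under $\mathrm{TSO}_b$, if $c$ processes access $Y$, one can decide whether $Y$ is solvable, and find an order if so, in time $n^{O(c)}$.*

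*Proof.* Build the order from left to right. Whether appending an event violates (R1)–(R3) depends only on the set of events already placed. The reads of a process form a $\sqsubset$-chain, and so do its writes. There are therefore at most $(n+1)^{2c}$ such sets, and a graph search over them suffices. ∎

For PSO we use [3, Theorem 3.2]: an instance with $n$ events and $c$ processes can be realized, or found unrealizable, in time $O(c\,n^{c^2+1})$.

### 2.3 Discussion and Remarks

Memory orders are the usual axiomatic description of store-buffer machines. A machine run gives a memory order by placing each write at the moment it reaches memory. Conversely, a machine can follow a memory order by issuing each write as late as possible. Under $\mathrm{TSO}_b$ it then has at most $b$ pending writes per process. Ordinary TSO is $\mathrm{TSO}_\infty$.

Our fences are full fences. The model has no locks, read-modify-write operations or store-store fences. The last restriction matters, since PSO with store-store fences can simulate TSO.

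## 3 Realizing Annotations in Polynomial Time

### 3.1 Acyclic Architectures under PSO and TSO₁

**Intuition.** In Section 1.1, a cycle of constraints passes through $p_2$ twice, once along its writes and once along its reads. Under PSO and $\mathrm{TSO}_1$, such a cycle always has a shortcut.

**Lemma 3.1.** *Consider SC, PSO or $\mathrm{TSO}_1$. Let $e_1\sqsubset e_2$ and $e_3\sqsubset e_4$ be events of one process, where each of the two pairs involves two different variables. Then $e_1\sqsubset e_4$ or $e_3\sqsubset e_2$.*

*Proof.* Let $\mathrm{pos}(e)$ be the position of $e$ in its process. If $e$ is a read, or the model is SC, put $\mathrm{end}(e)=\mathrm{pos}(e)+1$. Otherwise $e$ writes some variable $x$. Let $\mathrm{end}(e)$ be the position of the first later instruction that is a fence, an external read of $x$ or, under $\mathrm{TSO}_1$ only, a write. If there is none, put $\mathrm{end}(e)=\infty$. Two facts hold.

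1. If $\mathrm{pos}(e')\ge\mathrm{end}(e)$, then $e\sqsubset e'$. This follows in each case from the definition of $\sqsubset$.
2. If $e\sqsubset e'$ and $\mathrm{pos}(e')<\mathrm{end}(e)$, then $e$ and $e'$ are writes to the same variable. Indeed, $e$ must write some $x$. From $\mathrm{pos}(e)$ up to but excluding $\mathrm{end}(e)$, every generating pair of $\sqsubset$ that starts at a write to $x$ also ends at one.

By (2), $\mathrm{pos}(e_2)\ge\mathrm{end}(e_1)$ and $\mathrm{pos}(e_4)\ge\mathrm{end}(e_3)$. If $\mathrm{end}(e_1)\le\mathrm{end}(e_3)$, then (1) gives $e_1\sqsubset e_4$. Otherwise it gives $e_3\sqsubset e_2$. ∎

**Lemma 3.2 (Gluing).** *Consider SC, PSO or $\mathrm{TSO}_1$. Let $Y_1,Y_2$ be disjoint solvable sets such that at most one process accesses both. Then $Y_1\cup Y_2$ is solvable.*

*Proof.* Let $<_1,<_2$ be the two orders, without the initial writes. Take their union, and add the $\sqsubset$-pairs between the two sides. All added pairs lie in one process.

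Any cycle splits into segments
$$e_1\sqsubset e_2\le_2 e_3\sqsubset e_4\le_1 e_1',$$
where $e_1'$ starts the next segment. Since $e_2\le_2e_3$, we cannot have $e_3\sqsubset e_2$. Lemma 3.1 gives $e_1\sqsubset e_4$, so $e_1<_1e_1'$. The starting points of the segments then form a cycle in $<_1$, which is impossible.

Sort the union topologically and put the initial writes first. Condition (R1) holds by construction. Conditions (R2) and (R3) are inherited, since each concerns a single variable. ∎

**Theorem 3.3.** *Under PSO and $\mathrm{TSO}_1$, annotations can be realized in polynomial time on acyclic architectures. The same holds whenever the blocks have bounded size.*

*Proof.* The processes accessing a shared variable form a clique, so they lie in a unique block. Group the shared variables by block, and make one further group for the private variables of each process. Following the block forest, list the groups so that each shares at most one process with the union of the earlier ones. By Lemma 3.2, the instance is realizable exactly when every group is solvable, and the orders can be combined in polynomial time.

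Under $\mathrm{TSO}_1$, apply Lemma 2.2 to each group.

Under PSO, facts (1) and (2) above show that $e\sqsubset e'$ exactly when $\mathrm{pos}(e')\ge\mathrm{end}(e)$, or $e,e'$ are writes to one variable in program order. Deleting the events on other variables, while keeping the fences, does not affect this condition. Each group is therefore an ordinary PSO instance with a bounded number of processes, and [3] applies. ∎

### 3.2 Stars under TSO

The example of Section 1.1 is a star, so gluing fails even there. We use instead that the writes of the center are totally ordered.

**Theorem 3.4.** *Under every $\mathrm{TSO}_b$, annotations can be realized in polynomial time on stars.*

*Proof.* For a write $w$, let $B(w)=\{w\}\cup A^{-1}(w)$. Write $w\Rightarrow w'$ for the set of edges from the events of $B(w)$ to $w'$. Condition (R3) says that, for any two writes to one variable, the order contains $w\Rightarrow w'$ or $w'\Rightarrow w$.

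Start with the graph $H$ of the orderings required by (R1) and (R2). For two writes to one variable, add $w\Rightarrow w'$ whenever $w$ is initial or precedes $w'$ in program order. Every remaining pair consists of a write $c$ of the center and a write $\ell$ of a leaf. Call these pairs *open*.

As long as there is an open pair $(c,\ell)$ such that $c$ reaches an event of $B(\ell)$ in $H$, close it and add $c\Rightarrow\ell$. By induction, every realizing order contains $H$, because the alternative $\ell\Rightarrow c$ would create a cycle. If the final $H$ is cyclic, reject.

Otherwise add $\ell\Rightarrow c$ for all pairs that remain open, and suppose this creates a cycle. Every new edge ends at a write of the center. Among the new edges on the cycle, choose $(e,c)$ with $c$ earliest in program order. Let $c'$ be the head of the preceding new edge on the cycle, which may be the same edge. Then $c=c'$ or $c\sqsubset c'$, and $c'$ reaches $e$ in $H$. Hence $c$ reaches $e$ in $H$, so the pair that contributed $(e,c)$ would have been closed.

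The graph is therefore acyclic, and any topological order satisfies (R1)–(R3). ∎

## 4 The Hardness of Realizing Annotations under TSO

**Intuition.** We encode a bit by whether a read overtakes a write. Each edge of a tree imposes constraints on such bits, and the four-event pattern of Section 1.1 carries a bit from one edge to the next. Some edges also remember a choice for the whole execution. Checking these choices against each other solves satisfiability.

### 4.1 Boolean Gadgets

A *gadget* is an instance with two processes $u,v$ and some disjoint marked pairs of consecutive events, called *ports*. A port consists of a write followed by a read of a different variable, and is shown in brackets. To *invert* it is to swap these two events. A gadget *accepts* a set of ports if it is realizable **under SC** after exactly those ports are inverted.

We specify annotations by notation. A read $r(x)$ is local. A read $\hat r(x)$ observes the other process's only write to $x$. A process *holds* $x$ from a write $w(x)$ until the local read annotated with that write. All local reads observe the intended writes exactly when no process writes a variable while the other holds it.

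The gadget NAND is
$$\begin{aligned}u:&\ \ w(y)\ w(y')\ [w(x)\ \hat r(x')]\ r(y)\\ v:&\ \ w(x)\ w(x')\ [w(y)\ \hat r(y')]\ r(x).\end{aligned}$$

The gadget IMPLY is
$$\begin{aligned}u:&\ \ [w(x)\ \hat r(x')]\ w(y)\ \hat r(y)\\ v:&\ \ w(x)\ w(x')\ [w(y)\ r(x)].\end{aligned}$$

The gadget OR with $q\ge1$ ports is
$$\begin{aligned}u:&\ \ w(z_0)\ [w(z_1)\ r(z_0)]\cdots[w(z_q)\ r(z_{q-1})]\ \hat r(z')\ r(z_q)\ \hat r(z_0)\\ v:&\ \ w(z_0)\ w(z_1)\cdots w(z_q)\ w(z').\end{aligned}$$

**Lemma 4.1.** *NAND rejects exactly when both ports are inverted. IMPLY rejects exactly when the port of $u$ is inverted and that of $v$ is not. OR rejects exactly when no port is inverted.*

*Proof.* Subscripts indicate processes. In both NAND and IMPLY, inverting the port of $u$ gives
$$w_v(x)<w_v(x')<\hat r_u(x')<w_u(x).$$
Since $v$ holds $x$ until $r_v(x)$, it follows that
$$r_v(x)<w_u(x).\tag{1}$$

*NAND.* If both ports are inverted, (1) gives $w_v(y)<w_u(x)$, and symmetry gives the opposite. Otherwise we may assume that the port of $u$ is not inverted. Run the first three events of $u$, the first two of $v$, the rest of $u$, and the rest of $v$.

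*IMPLY.* The last read of $u$ forces $w_u(y)<w_v(y)$. If the port of $u$ is inverted, (1) then gives $r_v(x)<w_v(y)$, so the port of $v$ is inverted.

If both are inverted, run three events of $v$, three of $u$, the last of $v$, and the last of $u$. If the port of $u$ is not inverted, run one event of $u$, two of $v$, two of $u$, the port of $v$, and the last event of $u$.

*OR.* Process $u$ holds each $z_i$ during one interval $I_i$, and $w_v(z_i)$ lies before or after $I_i$. The read $\hat r(z_0)$ places $w_v(z_0)$ after $I_0$. The read $\hat r(z')$ places $w_v(z_q)$ before $I_q$. Hence, for some $i$,
$$r_u(z_{i-1})<w_v(z_{i-1})<w_v(z_i)<w_u(z_i),$$
so port $i$ is inverted. Conversely, $u$ holds nothing between the two events of an inverted port. Run all of $v$ there. ∎

### 4.2 A Gadget with Memory

The next gadget stores a number $j$ as the distance by which $v$ runs ahead of $u$.

**Lemma 4.2.** *Given $S_0,\dots,S_{N-1}\subseteq\{1,\dots,m\}$, one can construct a gadget MEM of size $O(mN)$, with ports $\alpha_1,\dots,\alpha_m$ in $u$ and $\beta_1,\dots,\beta_m$ in $v$, in these orders. It accepts exactly when there is a $j$ such that, for every $s\in S_j$, at least one of $\alpha_s,\beta_s$ is inverted.*

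We call the indices $s$ *stages* and the indices $j$ *states*.

*Proof.* **Construction.** Put $L=6N+3$ and $c_s=(s-1)L+6N$. Process $u$ has *levels* $x=0,\dots,mL$, and $v$ has levels $y=0,\dots,mL+6N$. Take variables $g_i,h_i$ with indices modulo 6, and set
$$K_v(y)=\{g_y,h_y\},\qquad K_u(x)=\begin{cases}\{g_x\}&\text{if }L\mid x,\\ \{g_x,h_{x+3}\}&\text{otherwise.}\end{cases}$$

A process executes one *step* for each level $i$, in increasing order. The step writes the variables of its set $K(i)$, reads those of $K(i-1)$ locally if $i>0$, and then executes the *payload* of level $i$. After its last step, the process reads its last set locally.

Process $u$ executes $\hat r(z)$ before its first step. The payloads are as follows.

1. At level 0, $v$ executes $w(z)$ and $u$ executes $w(z')$. At level $6N-1$, $v$ executes $\hat r(z')$.
2. For each $s$, process $u$ executes $w(a_s)$ at level $c_s-1$, the port $\alpha_s=[w(a_s')\ r(a_s)]$ at level $c_s$, and $r(a_s')$ at level $c_s+2$. Process $v$ does the same with variables $d_s,d_s'$, and its port is $\beta_s$.
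3. For each $j$ and $s\in S_j$ there are two *probes*. Process $v$ executes $w(a_s)\,w(a_s')$ at level $c_s+6j+2$. Process $u$ executes $w(d_s)\,w(d_s')$ at level $c_s-6j-4$.

Items assigned to the same level are concatenated in any order. A port is the only payload of its level. The probes of $u$ for stage $s$ lie between levels $(s-1)L+2$ and $c_s-4$.

**Necessity.** Consider a realizing order. A process *enters* level $i$ with its last write to $K(i)$ in step $i$. It holds all of $K(i)$ at least until it enters the next level. Let $\delta=y-x$ be the difference of the current levels.

When $u$ enters level 0, the variables $z,z'$ ensure $0\le\delta\le6N-1$. The value $\delta$ changes by one at a time, and the variables $g_i$ forbid $\delta\equiv0\pmod 6$. So there is a $j\in\{0,\dots,N-1\}$ with
$$6j<\delta<6j+6$$
until $u$ enters its last level. In particular, $v$ does not reach its own last level in this period.

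Fix $s\in S_j$. While $(s-1)L<x<sL$, the variables $h_i$ also forbid $\delta=6j+3$. One of two cases therefore holds throughout this range, which includes $c_s-1,\dots,c_s+2$.

- *$\delta\in\{6j+1,6j+2\}$.* When $u$ executes $w(a_s)$, we have $y\le c_s+6j+1$. When it executes $r(a_s')$, we have $y\ge c_s+6j+3$. The probe of $v$ at level $c_s+6j+2$ lies between these two events. It cannot write a held variable, so
$$r_u(a_s)<w_v(a_s)<w_v(a_s')<w_u(a_s').$$
Thus $\alpha_s$ is inverted.
- *$\delta\in\{6j+4,6j+5\}$.* During the probe of $u$ at level $c_s-6j-4$, we have $y\in\{c_s,c_s+1\}$. This probe lies between $w_v(d_s)$ and $r_v(d_s')$. By the same argument, $\beta_s$ is inverted.

**Sufficiency.** Let $j$ be as in the statement. Run $v$ through step $6j+3$, and then $u$ through step 0. For $s=1,\dots,m$, schedule steps by one of two patterns:
$$\text{low: }\ u\,(uv)^{L-1}\,v,\qquad\qquad\text{high: }\ v\,(vu)^{L-1}\,u.$$
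Use the low pattern if $\alpha_s$ is inverted, and the high pattern otherwise. Finally finish $u$, and then $v$.

Each pattern starts and ends with $\delta=6j+3$ and $L\mid x$. In between, $\delta$ stays in $\{6j+1,6j+2\}$ or in $\{6j+4,6j+5\}$, respectively. So no write to a $g_i$ or $h_i$ hits a held variable. The reads of $z,z'$ follow their writes. It remains to check the probes executed within the patterns.

After a step of $v$, either $L\mid x$ or $\delta\in\{6j+2,6j+5\}$. Suppose the step contains the probe for stage $s$ and state $j'$. Process $u$ can hold $a_s$ or $a_s'$ only if $c_s-1\le x\le c_s+2$, and this range contains no multiple of $L$. In that case $x-c_s=6j'+2-\delta$ is a multiple of 3. Hence $x=c_s$, $j'=j$, and the pattern for $s$ is low, so $\alpha_s$ is inverted. Postpone its second event, $w_u(a_s')$, until after this step of $v$. The probe then meets no held variable.

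Similarly, after a step of $u$ we have $\delta\in\{6j+1,6j+4\}$, unless $x\equiv0$ or $1\pmod L$. Those levels contain no probe of $u$. For its probe with stage $s$ and state $j'$, the difference $y-c_s=\delta-6j'-4$ is therefore a multiple of 3. A conflict requires $y=c_s$, $j'=j$, and the high pattern for $s$. Then $s\in S_j$ and $\alpha_s$ is not inverted, so $\beta_s$ is. Postpone $w_v(d_s')$ until after this step of $u$. ∎

### 4.3 Linking Gadgets along a Tree

A *network* on a tree assigns to each edge a sequence of gadgets between its endpoints. Different gadgets use disjoint variables. The gadgets of an edge are concatenated, giving one event sequence at each endpoint.

A *link* $\pi\to\pi'$ joins two ports at the same node on different edges. Each port is in at most one link. We require that the links at each node can be listed in an order consistent with the order of the ports on every incident edge.

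To turn a network into an instance, merge the sequences at each node as follows. Go through its links in the listed order. For a link $[w\ r]\to[w'\ r']$, first output the remaining events that precede these ports on their edges. Then output the *cell*
$$w\ \ w'\ \ r'\ \ r.$$
At the end, output all remaining events, keeping their order on each edge. Put a fence after each cell and after each event outside a cell.

Call a set $Z$ of linked ports *valid* if every gadget accepts its part of $Z$, and $\pi\in Z$ implies $\pi'\in Z$ for every link $\pi\to\pi'$.

**Lemma 4.3.** *For $b\ge2$, the instance is realizable under $\mathrm{TSO}_b$ if and only if there is a valid set.*

*Proof.* Memory orders follow program order except inside cells. Inside a cell they require only $w<w'$ and $r'<r$, because $b\ge2$. The four events of a cell use distinct variables. So, in every memory order, a read observes the last write to its variable before it, as under SC.

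Given a realizing order, let $Z$ contain the ports whose read precedes their write. These are linked ports. Restricting the order to a gadget shows that the gadget accepts. Moreover, $r<w$ implies $r'<r<w<w'$. Hence $Z$ is valid.

Conversely, let $Z$ be valid. Rearrange each cell as

- $w\,w'\,r'\,r$ if neither port is in $Z$;
- $w\,r'\,r\,w'$ if only $[w'\ r']$ is in $Z$;
- $r'\,r\,w\,w'$ if both are in $Z$.

Regard the result as an SC instance. The variables of each edge are solvable, by running its gadgets one after another. Lemma 3.2 glues these orders along the tree. The resulting order is a $\mathrm{TSO}_b$ memory order that realizes the original instance. ∎

### 4.4 The Reduction

The problem *$f$-Orthogonal Vectors* has as input lists $V_1,\dots,V_f$, each of $N$ vectors in $\{0,1\}^D$. It asks for one vector from each list such that, in every coordinate, some chosen vector is 0.

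Root a tree $T$ at a leaf, and let $e_0$ be the edge at the root. The *parent* of another edge is the next edge towards the root. A set $F$ of edges other than $e_0$ is *sparse* if no edge of $F$ has its parent in $F\cup\{e_0\}$.

**Lemma 4.4.** *Suppose we are given a graph $G$ on $k$ nodes, a spanning tree rooted at a leaf, and a sparse set of $f\ge1$ edges. An input of $f$-Orthogonal Vectors can be transformed into an instance with architecture $G$ and size $O(k^2DN)$, in time $DN\cdot\mathrm{poly}(k,\log DN)$. For every $b\ge2$, the instance is realizable under $\mathrm{TSO}_b$ exactly when the input has a solution.*

*Proof.* Let $F=\{e_1,\dots,e_f\}$. Call the tree edges outside $F\cup\{e_0\}$ *relays*.

For each coordinate $t$ and each $i\in\{1,\dots,f\}$, the *wire* $(t,i)$ follows the downward path from $e_0$ to $e_i$. It *crosses* the edges strictly between them and *ends* at $e_i$. Order the wires lexicographically, and arrange the following gadgets and stages in this order.

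1. On $e_0$, put one OR gadget for each $t$. Its $f$ ports are at the lower endpoint, one for each wire $(t,i)$.
2. On a relay, put one gadget for each wire crossing it, with $u$ at the upper endpoint. Use NAND if the next edge of the wire is in $F$, and IMPLY otherwise.
3. On $e_i$, put one MEM gadget with $u$ at the upper endpoint. It has a stage for each wire that crosses or ends at $e_i$, and a state $j$ for each vector of $V_i$. The set $S_j$ contains all crossing wires, and those wires $(t,i)$ for which vector $j$ is 1 in coordinate $t$.

At each node between two consecutive edges of a wire, link the two ports of that wire. Direct the link downward if the lower edge is a relay, and upward if it is in $F$. The lower port of an ending wire stays unlinked. The order of the wires gives the required order of the links.

*A valid set yields a solution.* For each $e_i$, choose a state as in Lemma 4.2, and hence a vector of $V_i$. Fix $t$. The OR port of some wire $(t,i)$ is inverted. Follow this wire downward. We claim that whenever it is about to enter a relay, its port on the edge above is inverted. This holds at the start, where the next edge is a relay by sparsity.

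The downward link then inverts the upper port of the relay. If the gadget is IMPLY, its lower port is inverted, and the claim continues to hold. If it is NAND, its lower port is not inverted. By the upward link, neither is the upper port on the next edge, which is in $F$. There are two cases.

- The wire crosses this edge. Its stage belongs to every $S_j$, so its lower port is inverted. The next edge is a relay by sparsity, and the claim continues to hold.
- The wire ends here. Then neither port of its stage is inverted, so the chosen vector of $V_i$ is 0 in coordinate $t$.

*A solution yields a valid set.* For each $t$, choose one $i$ whose vector is 0 in coordinate $t$, and call the wire $(t,i)$ *active*. On active wires, invert both ports of every downward link. On all other wires, invert both ports of every upward link.

Every link is respected. Each OR, each NAND and each crossing stage has exactly one inverted port. Each IMPLY has both or neither. The ending stage of an inactive wire has its upper port inverted. The ending stage of an active wire is outside the set $S_j$ of the chosen vector. So all gadgets accept.

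Now apply Lemma 4.3. To make the architecture exactly $G$, let the endpoints of each edge finish by writing a fresh common variable that is never read. There are $Df$ wires, so each tree edge contributes $O(DfN)$ instructions. ∎

**From satisfiability to vectors.** We use the standard reduction [14]. Given a CNF formula with $\nu$ variables and $D$ clauses, split the variables into $f$ equal groups, padding if necessary. For each assignment to group $i$, put into $V_i$ the vector that is 0 exactly at the clauses it satisfies. Then $N=2^{\lceil\nu/f\rceil}$, and there is a solution exactly when the formula is satisfiable.

**Sparse sets.** The following choices will be used.

- A pipeline on $k$ nodes has a sparse set of size $\lfloor k/2\rfloor-1$, consisting of every second edge after $e_0$.
- A broom, rooted at the far end of its subdivided edge, has one of size $k-3$, consisting of the edges to its other leaves.
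- Every connected non-star graph on $k\ge4$ nodes has a spanning tree with one of size at least $(k-2)/4$.

For the last claim, note that the graph contains a path with three edges. Extend it to a spanning tree, which is not a star. The ends of a longest path in this tree are leaves with distinct neighbors. The degrees of these neighbors sum to at most $k$. Root the tree at a leaf whose neighbor has degree at most $k/2$. At least $k/2-1$ edges avoid this neighbor. Those of the more frequent depth parity form a sparse set.

**Theorem 4.5 (Dichotomy).** *Fix $b\in\{2,3,\dots,\infty\}$ and a class $\mathcal C$ of graphs closed under subgraphs. If the connected components of graphs in $\mathcal C$ that are not stars have bounded size, realization under $\mathrm{TSO}_b$ on $\mathcal C$ takes polynomial time. Otherwise it is NP-hard. In particular, it is NP-complete on pipelines and on brooms.*

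*Proof.* Components can be realized independently. Theorem 3.4 and Lemma 2.2 thus give the upper bound.

For pipelines and brooms, apply Lemma 4.4 with $f=\nu$ and $N=2$. This is a polynomial reduction from satisfiability. A memory order certifies membership in NP.

If $\mathcal C$ has arbitrarily large non-star components, it contains arbitrarily large non-star trees. Their diameters or their degrees are unbounded. In the first case $\mathcal C$ contains all pipelines. In the second it contains all brooms, because every node of a non-star tree has a neighbor that is not a leaf. ∎

**Theorem 4.6.** *Assume SETH. Fix $b\ge2$, $\varepsilon>0$, and a connected architecture on $k\ge7$ processes that is not a star. Realization under $\mathrm{TSO}_b$ on this architecture has no $O(n^{(k-2)/4-\varepsilon})$ algorithm. The bound improves to $n^{\lfloor k/2\rfloor-1-\varepsilon}$ for the pipeline and to $n^{k-3-\varepsilon}$ for the broom.*

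*Proof.* In each case the sparse set above has $f\ge2$ edges. Lemma 4.4 produces an instance of size $O(D\,2^{\nu/f})$. We may assume $\varepsilon<1$. An $O(n^{f-\varepsilon})$ algorithm would then decide satisfiability in time $2^{(1-\varepsilon/f)\nu}\,\mathrm{poly}(\nu,D)$, contrary to SETH [10]. ∎

**Remark (Fences are not needed on trees).** For finite $b$, replace each fence by $b$ writes to a private variable. For $b=\infty$, attach a helper leaf to each process. Replace each fence by $w(z)\,\hat r(z')$ with fresh variables, and let the helper execute $\hat r(z)\,w(z')$. Either replacement orders all earlier events of the process before all later ones. Conversely, the new events can be inserted consecutively at the place of the fence in a realizing order. Thus, for every $b\ge2$, realization on trees is NP-complete with reads and writes alone.

## 5 Consequences for Data-centric Exploration

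We now consider programs, as in [5]. Each process is deterministic and has an acyclic control-flow graph, with local computations that take polynomial time. An *execution* consists of a prefix of a run of each process and a memory order, where each read returns the value of the write it observes. It is *maximal* if all processes have finished.

Let $\mathrm{Obs}(P)$ be the set of observation functions of all executions of $P$, maximal or not. Prefixes that differ only in trailing writes are thus counted once. This quantity bounds the number of recursive calls of DC-DPOR, since distinct calls have distinct realizable annotations [5].

**Theorem 5.1.** *Consider acyclic architectures under PSO or $\mathrm{TSO}_1$, or stars under any $\mathrm{TSO}_b$. One can list $\mathrm{Obs}(P)$, with one execution for each function, in time $|\mathrm{Obs}(P)|\cdot\mathrm{poly}(|P|)$.*

*Proof.* Given a partial map $O$ from reads to writes on the same variable, simulate the processes as far as possible. Execute a read $r$ only if $O(r)$ is defined and has already been simulated, and give it that value. If all reads in the domain of $O$ are executed, this yields an instance $I(O)$.

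We claim that $O\in\mathrm{Obs}(P)$ exactly when $I(O)$ is defined and realizable. The "if" direction is immediate. For the other, take an execution with function $O$. If a read $r$ precedes $r'$ or $O(r')$ in program order, then $r<r'$. By induction on the reads in memory order, the simulation reproduces the execution. It may add trailing writes and fences, and these writes can be appended to the memory order. This proves the claim, so Section 3 gives a polynomial membership test.

In an execution with at least one read, delete the $<$-last read and the rest of its process. No deleted write is observed. Hence every nonempty member of $\mathrm{Obs}(P)$ extends another member by one pair. Search from the empty function, test all extensions by one pair, and store the functions found in a trie. ∎

This search stores its output, so the theorem bounds time only. The next theorem rules out the same time bound on brooms, however much space is allowed.

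**Theorem 5.2.** *Fix $b\ge2$. Unless P = NP, no algorithm lists the observation functions of the maximal $\mathrm{TSO}_b$ executions of every broom program $P$ in time polynomial in $|P|+|\mathrm{Obs}(P)|$. This holds even if only three processes read.*

*Proof.* We give a second reduction, in which the leaves adjacent to the center only write. Let $\varphi$ be a CNF formula with nonempty clauses. Take a path $p_1p_2p_3$, and attach to $p_3$ one leaf for each clause. Order the literal occurrences so that those of each variable are consecutive, and use this order throughout.

1. On $p_1p_2$, put a MEM gadget for each variable, with $u=p_2$ and one stage per occurrence. For $j\in\{0,1\}$, the set $S_j$ contains the occurrences made false by value $j$. The ports at $p_1$ are unlinked.
2. On $p_2p_3$, put a NAND for each occurrence.
3. On the edge of each clause, put an OR with one port at $p_3$ per occurrence in the clause.

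For each occurrence, add a link from its MEM port to its NAND port at $p_2$, and a link from its OR port to its NAND port at $p_3$.

A valid set selects a truth assignment by Lemma 4.2. A false occurrence has its MEM port inverted, and hence its NAND port at $p_2$. Its NAND port at $p_3$ and its OR port are then not inverted. Each OR has an inverted port, so each clause has a true occurrence.

Conversely, given a satisfying assignment, invert the linked ports at $p_2$ for false occurrences and those at $p_3$ for true ones. This set is valid. By Lemma 4.3, the instance is realizable exactly when $\varphi$ is satisfiable.

Turn the instance into a program $P$. Every write, including the initial ones, stores a distinct constant. After a read $r$, the process halts unless it obtained the constant of $A(r)$. Then $A$ is the observation function of a maximal execution exactly when $\varphi$ is satisfiable.

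On one process, an observation function is determined by the last executed read and the write it observes, because all earlier reads agree with $A$. This leaves $O(n^2)$ possibilities. Only $p_1,p_2,p_3$ read, so $|\mathrm{Obs}(P)|=O(n^6)$. The assumed algorithm would run in polynomial time, and looking for $A$ in its output would decide $\varphi$. ∎

## 6 Related Work

Gibbons and Korach [8] proved NP-completeness of realization under SC. Following the cubic algorithm for acyclic architectures [5], Biswas and Enea [2] showed that serializability checking decomposes over blocks. Mathur et al. [12] gave a closure algorithm for trees, W[1]-hardness in the number of processes, and a conditional quadratic lower bound for two processes. Abdulla et al. [1] explore the reads-from equivalence under SC on arbitrary architectures. Hardness under weak memory has also been studied when only values are given [4, 7].

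**Comparison with [3].** Bui et al. give the closest results. Their TSO and PSO algorithms apply to all architectures and are polynomial for a fixed number of processes. Theorem 3.3 uses their PSO algorithm on single blocks. Known SC lower bounds transfer to both models by inserting fences, but this cannot give NP-hardness on trees unless P = NP. We know of no earlier result that separates TSO from SC and PSO on acyclic architectures.

**Techniques.** The shortcut argument in Lemma 3.2 follows Herlihy and Wing's proof that linearizability is local [9]. Deriving forced orderings and then resolving all remaining pairs in one direction, as in Theorem 3.4, comes from closure algorithms for SC [6, 12, 13]. Forced orderings were used as an incomplete TSO test in [11]. The correspondence between a write-read pair and a critical section appears in [12]. The memory gadget draws on the classical picture of two locking processes as a monotone path among obstacles [15].

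## 7 Conclusions

The tractability of acyclic architectures in [5] extends to PSO and to TSO with one buffered write. With two buffered writes under TSO, realization on a subgraph-closed class is polynomial only for stars and bounded components, unless P = NP. Two questions remain. Under SETH, the exponent for brooms with unbounded buffers lies between $k-3$ and $k+1$, and we have not determined it. Our exploration lower bound covers brooms, and it is open whether pipelines can be explored in output-polynomial time despite the hardness of realization.
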